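# The Largest Diebold–Mariano Statistic over Consistent Loss Functions for Expectiles and Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts of an expectile or a quantile can be scored by infinitely many consistent loss functions, and the loss may be picked after seeing the data. We study how large this can make the Diebold–Mariano statistic. For two equally accurate forecasts and $n$ independent observations with a density bounded above and below on a cube, the square of the largest statistic is asymptotically normal with mean $\log n$ and variance $3\log n$. For geometrically mixing time series, we clip a vanishing fraction of the forecasts and impose moment and nondegeneracy conditions. A bootstrap then gives confidence bounds that hold for all consistent loss functions at once, and the logarithmic law persists under further mixing and tail independence conditions. In the bounded density model, the associated test of forecast dominance needs a signal within a factor $(\log\log n)^2$ of the minimax requirement, whereas the test of Yen and Yen can miss a signal of order nearly $n^{1/4}$. Finally, in a nested Gaussian regression, a useless predictor attains a statistic of order at least $n^{1/4}$ under a loss arbitrarily close to squared error.

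## 1 Introduction

Two forecasts are usually compared by fixing a loss function and computing the $t$-statistic of Diebold and Mariano (1995), henceforth DM. The loss should be consistent for the target functional (Gneiting, 2011). This still leaves infinitely many choices, which can rank misspecified forecasts differently (Patton, 2020). Ehm et al. (2016) show that the consistent losses for an expectile or a quantile are mixtures of a one-parameter family of extremal losses. Yen and Yen (2017) use the largest sample difference in extremal loss to test whether a benchmark is at least as accurate as a competitor under every consistent loss.

This leaves a basic question open. How much evidence does a DM statistic carry if its loss function may have been chosen from the whole class? Expected loss is linear in the mixing measure, so the extremal losses settle whether one forecast dominates the other. A $t$-statistic is not linear. Mixing many extremal losses, each with a small chance advantage, keeps the advantage and lowers the standard error.

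In this paper we study the supremum of the DM statistic over all mixtures, and obtain four results.

First, the supremum obeys a logarithmic law. Suppose the forecasts are equally accurate and the observations are independent, with a density bounded above and below on a cube. Then the largest statistic $M_n$ satisfies
$$\frac{M_n^2-\log n}{\sqrt{3\log n}}\Rightarrow N(0,1),$$
for both functionals and at every level. With probability tending to one, each forecast therefore beats the other significantly under some consistent loss. A version of the law holds for geometrically mixing series with nearly independent tails, under moment and nondegeneracy conditions, once the most extreme forecasts are clipped. On the clipped range the extremal losses alone reach only $O_p(\sqrt{\log\log n})$.

Second, the search over losses can be corrected for. For clipped forecasts, a bootstrap gives confidence bounds with asymptotically exact simultaneous coverage over all consistent losses. This needs the mixing, moment and nondegeneracy conditions, but not tail independence.

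Third, the resulting dominance test is nearly minimax. We measure the signal by the noncentrality of the DM statistic under the most favorable loss. In the bounded density model, our test detects every signal above a constant times $\sqrt{\log n}$, and no test improves on its requirement by more than a factor of order $(\log\log n)^2$. The statistic of Yen and Yen can be unaffected by a signal of order $n^{1/4}/\sqrt{\log n}$.

Fourth, nested models can be far more fragile. In a Gaussian regression with coefficients estimated on a separate sample, a useless predictor attains a DM statistic of order at least $n^{1/4}$ under a loss within any fixed percentage of squared error.

Earlier procedures work with smaller families of statistics. Yen and Yen (2017), Ehm and Krüger (2018) and Ziegel et al. (2020) use processes indexed by the extremal losses. Barendse and Patton (2022) maximize or average $t$-statistics over a finite-dimensional shape parameter. Our supremum runs over an infinite-dimensional cone and diverges, so a functional central limit theorem does not describe it. The correction is in the spirit of Scheffé (1953), and does for the choice of loss what White (2000) does for the choice of model. The closest mathematical precedent is Groeneboom and Pyke (1983), who found the constants $\log n$ and $3\log n$ for statistics based on convex minorants of empirical distribution functions. Our lower bound for testing adapts the moment matching argument of Juditsky and Nemirovski (2002) and Blanchard et al. (2018).

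Section 2 reviews consistent loss functions. Section 3 introduces the statistics and states their properties. Section 4 treats examples and Section 5 concludes. Proofs are in the Appendix.

## 2 Consistent loss functions for point forecasts

### 2.1 Extremal losses and their mixtures

Fix $\alpha\in(0,1)$. Put $g(\theta,y)=\alpha-1\{y\le\theta\}$ for the $\alpha$-quantile, and $g(\theta,y)=|1\{y\le\theta\}-\alpha|(y-\theta)$ for the $\alpha$-expectile. In both cases $g$ is nonincreasing and right-continuous in $\theta$. The extremal loss of a forecast $x$ is
$$L_\theta(x,y)=g(\theta,y)\big(1\{y>\theta\}-1\{x>\theta\}\big).$$
By Ehm et al. (2016), the consistent losses, under the usual regularity conventions, are the mixtures $\int L_\theta\,dH(\theta)$ with $H$ a locally finite nonnegative measure. We identify a loss with its $H$. Lebesgue measure gives the tick loss for quantiles and a multiple of squared error for the mean.

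### 2.2 The DM statistic of a mixture

We observe $Z_t=(X_{1t},X_{2t},Y_t)$, $t=1,\dots,n$, consisting of a benchmark, a competitor and the outcome they forecast. The extremal loss differential is
$$d_t(\theta)=L_\theta(X_{1t},Y_t)-L_\theta(X_{2t},Y_t)=g(\theta,Y_t)\big(1\{X_{2t}>\theta\}-1\{X_{1t}>\theta\}\big).$$
Let $d_t(H)=\int d_t\,dH$. Write $D(H)$ for its expectation, $\hat D(H)$ for its sample mean and $\sigma^2(H)$ for its long-run variance. The estimator of Newey and West (1987), with integer bandwidth $b$, is
$$\hat\sigma^2(H)=\frac1n\sum_{t,t'}\Big(1-\frac{|t-t'|}{b}\Big)_+\big(d_t(H)-\hat D(H)\big)\big(d_{t'}(H)-\hat D(H)\big).$$
Then $DM(H)=\sqrt n\hat D(H)/\hat\sigma(H)$, with $0/0=0$. The null hypothesis of Yen and Yen is
$$H_0:\ D(\theta)\le0\text{ for all }\theta.\tag{1}$$
We call the forecasts *equally accurate* if $D\equiv0$.

## 3 Forecast accuracy tests with all consistent loss functions

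### 3.1 The test statistics

For an interval $I$, with suprema taken over all $H$ concentrated on $I$, define
$$M_n=\sup_H DM(H),\qquad T_n=\sup_H\frac{\sqrt n(\hat D(H)-D(H))}{\hat\sigma(H)}.$$
Both are nonnegative, since $H=0$ is allowed, and they coincide for equally accurate forecasts. Restricting $H$ to $I=[a,a')$ amounts to clipping both forecasts to $[a,a']$ and allowing every consistent loss. Confidence bounds based on $T_n$ need some such restriction: beyond the most extreme forecast $\hat D(\theta)=\hat\sigma(\theta)=0$, although $D(\theta)$ need not vanish.

Let $F$ be the average of the two marginal distribution functions of the forecasts, and assume it is continuous. For $j\ge1$ define the *scales*
$$\Theta_j=\{1-2^{-j}\le F<1-2^{-j-1}\},\qquad \Theta_{-j}=\{2^{-j-1}\le F<2^{-j}\}.$$
For integers $J=J_n\ge1$ put
$$I_n=\bigcup_{1\le|j|\le J}\Theta_j,\qquad m=n2^{-J},\qquad \ell=\log(n/m).$$
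Thus $m$ is the expected number of forecasts outside $I_n$, averaged over the two series. We require
$$\log b/\log\log n\to\infty,\qquad b^5\le m.\tag{2}$$
For independent observations, (2) may be replaced throughout by $b=1$ and $\log m/\log\log n\to\infty$. The choice $\log m\asymp(\log n)^{1/3}$ is allowed, and gives $\ell=\log n-o(\sqrt{\log n})$.

### 3.2 Properties of the test statistics

The letters $c$ and $C$ denote positive constants whose values may change. For $\theta\in\Theta_j$, we say that $x$ is *beyond* $\theta$ if $x>\theta$ when $j>0$, and if $x\le\theta$ when $j<0$. Let $A_j$ be the event that at least one of $X_{10},X_{20}$ lies in $\Theta_j$ or beyond it.

**Assumption 1.** The process $Z_t$ is strictly stationary, $F$ is continuous, and the $\beta$-mixing coefficients satisfy $\beta(l)\le Ce^{-cl}$.

**Assumption 2.** There are $w_j>0$ such that $E[\sup_{\theta\in\Theta_j}g(\theta,Y_0)^4\,1_{A_j}]\le Cw_j^42^{-|j|}$ for all $j$. We write $s_j=w_j2^{-|j|/2}$.

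**Assumption 3.** Every finitely supported $H$ satisfies $\sigma^2(H)\ge c\sum_js_j^2H(\Theta_j)^2$.

**Assumption 4.** The $\rho$-mixing (maximal correlation) coefficients satisfy $\rho(l)\le Ce^{-cl}$.

**Assumption 5.** In each tail, $w_j$ is a power of $|j|$. There is a sequence $\varepsilon_j\downarrow0$ such that, with $p=\min(F,1-F)$:

1. For all $j$, all $\theta\in\Theta_j$ and $k=1,2$,
$$E\big[(g(\theta,Y_0)-g(X_{k0},Y_0))^2\,1\{X_{k0}\text{ is beyond }\theta\}\big]\le\varepsilon_{|j|}s_j^2.$$
2. For $j\ge1$ and $(k,t)\ne(k',t')$,
$$P\big(p(X_{kt})\le2^{-j},\ p(X_{k't'})\le2^{-j}\big)\le\varepsilon_j2^{-j}.$$

For quantiles, Assumption 2 always holds with $w_j=1$. Assumption 3 is a uniform version of the positive variance condition of the DM test, and excludes forecasts that nearly coincide. Assumption 5 expresses tail independence. Section 4.1 verifies all five assumptions in standard models.

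**Theorem 1.** *Suppose Assumptions 1 to 4 and (2) hold, $I=I_n$ and $\ell\to\infty$.*

*(a) With probability tending to one, $c\ell\le T_n^2\le C\ell$. The supremum in $T_n$ taken over extremal losses only is $O_p(\sqrt{\log\ell})$.*

*(b) If Assumption 5 also holds, then $T_n^2/\ell\to1$ in probability.*

*(c) If in addition $\varepsilon_j=O(j^{-A})$ for every $A$, then $(T_n^2-\ell)/\sqrt{3\ell}\Rightarrow N(0,1)$.*

By the *cube model* we mean that the $Z_t$ are i.i.d. on $[0,1]^3$, with a density between two positive constants. In this model no clipping is needed.

**Theorem 2.** *In the cube model, let the forecasts be equally accurate, $b=1$ and $I=\mathbb R$. Then $(M_n^2-\log n)/\sqrt{3\log n}\Rightarrow N(0,1)$.*

For $n=1000$ this formula gives a 5% critical value near 3.8, against 1.645 for a loss fixed in advance. The limit is approached only as $\log n$ grows, so we also provide bootstrap critical values.

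### 3.3 Constructing critical values

Following Shao (2010), draw centered Gaussian multipliers $e_t$, independent of the data, with $\mathrm{Cov}(e_t,e_{t'})=(1-|t-t'|/b)_+$. Put
$$T_n^*=\sup_H\frac{\sum_te_t(d_t(H)-\hat D(H))}{\sqrt n\,\hat\sigma(H)},$$
and let $\hat c$ be its conditional $(1-\gamma)$-quantile. The differentials are piecewise affine in $\theta$, with at most $3n$ breakpoints. Hence $M_n$ and $T_n^*$ can be computed by quadratic programming with $O(n)$ nonnegative variables.

**Theorem 3.** *Suppose Assumptions 1 to 3 and (2) hold. Let $I\subseteq I_n$ be any nonempty nonrandom interval and let $0<\gamma<1/2$. Then*
$$P\Big(D(H)\ge\hat D(H)-\hat c\,\hat\sigma(H)/\sqrt n\ \text{ for all }H\text{ on }I\Big)\to1-\gamma,$$
*uniformly over distributions that satisfy the assumptions with given constants. The test that rejects (1) when $M_n>\hat c$ has asymptotic level at most $\gamma$, and exactly $\gamma$ for equally accurate forecasts.*

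The user may therefore inspect the data and report any loss on $I$ with $DM(H)>\hat c$. Asymptotically, the probability that any such claim of superiority is false is at most $\gamma$.

### 3.4 Power

Let $r_n=\sup_H\sqrt nD(H)/\sigma(H)$, over $H$ on $I$. This is the signal available to someone who knows the most favorable loss in advance. Let $\mathcal P$ consist of the cube models with density in $[1/2,3/2]$. For this class we use $I=[2^{-J},1-2^{-J})$, which lies in $I_n$ for every member.

**Theorem 4.** *Suppose (2) holds and $\ell\to\infty$.*

*(a) Under Assumptions 1 to 4 there is a $C$ such that the power of the test in Theorem 3 tends to one whenever $r_n\ge C\sqrt\ell$. This holds uniformly over $\mathcal P$.*

*(b) Consider any tests whose rejection probability is at most $\gamma+o(1)$, uniformly over the members of $\mathcal P$ satisfying (1). There are $P_n\in\mathcal P$ with $r_n\ge c\sqrt\ell/(\log\ell)^2$ against which their power is at most $\gamma+o(1)$.*

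*(c) If $m\le n^{1/3}$, there are $P_n\in\mathcal P$ with $r_n\ge cn^{1/4}/\sqrt{\log n}$ and the following property. The statistic $\sup_\theta\sqrt n\hat D(\theta)$ of Yen and Yen, and its re-centered stationary bootstrap version, can be coupled to within $o_p(1)$ with those for two equally accurate forecasts.*

This is a comparison of worst cases. Against a departure located in the center of the forecast distribution, the test of Yen and Yen can be the more powerful one.

## 4 Examples

### 4.1 Bounded densities and Gaussian series

**Proposition 1.** *For both functionals and every $\alpha$, Assumptions 1 to 5 hold in each of the following cases.*

*(a) The cube model. The constants depend only on $\alpha$ and the density bounds, and $\varepsilon_j$ decays geometrically.*

*(b) $Z_t$ is a stationary Gaussian VARMA process whose spectral density matrix is positive definite at every frequency. For quantiles, $\varepsilon_j$ decays geometrically if the simple regression slope of $Y_t$ on $X_{kt}$ differs from one for $k=1,2$.*

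Case (b) includes the simulation designs E1 and Q1 of Yen and Yen (2017).

### 4.2 Nested regressions

Let $(W_{1t},W_{2t},U_t)$ be i.i.d. standard normal vectors and let $Y_t=W_{1t}+U_t$. The benchmark forecasts the mean by regressing $Y$ on $W_1$. The competitor adds the useless predictor $W_2$. Both are estimated by least squares, without intercept, on a separate sample of size $n$. The forecasts merge as $n$ grows, so Assumption 3 fails uniformly and Theorem 3 does not apply.

**Theorem 5.** *For every $\eta>0$ there is a $c>0$ with the following property. Fix $\kappa\in(0,1)$. For all large $n$ and any bandwidth $b$, with probability at least $1-\eta$, some consistent loss $L$ for the mean satisfies*
$$(1-\kappa)(x-y)^2\le L(x,y)\le(1+\kappa)(x-y)^2\quad\text{for all }x,y,$$
*and gives $DM\ge c\kappa n^{1/4}/\sqrt b$.*

## 5 Conclusions

Consistency does not protect a forecast comparison from a search over loss functions. Under our regularity conditions, the search acts like a chi-square statistic whose degrees of freedom grow logarithmically, and a single bootstrap critical value accounts for it. For the nested regression of Section 4.2 the effect is at least polynomial. The finite-sample accuracy of the bootstrap, and critical values for nested models, are not settled here.

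## References

Barendse, S. and A. J. Patton (2022). Comparing predictive accuracy in the presence of a loss function shape parameter. *J. Bus. Econom. Statist.* 40.

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum.

Blanchard, G., A. Carpentier and M. Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Stat.* 12.

Combes, J. M. and L. Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34.

Diebold, F. X. and R. S. Mariano (1995). Comparing predictive accuracy. *J. Bus. Econom. Statist.* 13.

Ehm, W., T. Gneiting, A. Jordan and F. Krüger (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *J. R. Stat. Soc. B* 78.

Ehm, W. and F. Krüger (2018). Forecast dominance testing via sign randomization. *Electron. J. Stat.* 12.

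Gneiting, T. (2011). Making and evaluating point forecasts. *J. Amer. Statist. Assoc.* 106.

Groeneboom, P. and R. Pyke (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* 11.

Juditsky, A. and A. Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* 30.

Kabluchko, Z., V. Vysotsky and D. Zaporozhets (2017). Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geom. Funct. Anal.* 27.

Kolmogorov, A. N. and Yu. A. Rozanov (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5.

Mokkadem, A. (1988). Mixing properties of ARMA processes. *Stochastic Process. Appl.* 29.

Newey, W. K. and K. D. West (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica* 55.

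Patton, A. J. (2020). Comparing possibly misspecified forecasts. *J. Bus. Econom. Statist.* 38.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability.* Cambridge University Press.

Powers, R. T. and E. Størmer (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16.

Scheffé, H. (1953). A method for judging all contrasts in the analysis of variance. *Biometrika* 40.

Shao, X. (2010). The dependent wild bootstrap. *J. Amer. Statist. Assoc.* 105.

Shapiro, A. (1988). Towards a unified theory of inequality constrained testing in multivariate analysis. *Int. Stat. Rev.* 56.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.

White, H. (2000). A reality check for data snooping. *Econometrica* 68.

Yen, Y.-M. and T.-J. Yen (2017). Testing forecast accuracy of expectiles and quantiles with the extremal consistent loss functions. arXiv:1707.02048.

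Ziegel, J. F., F. Krüger, A. Jordan and F. Fasciati (2020). Robust forecast evaluation of expected shortfall. *J. Financ. Econom.* 18.

## 6 Appendix

### 6.1 Notation and known results

We use five known facts.

- **(F1)** Blocks of observations separated by at least $q$ periods can be replaced by independent copies, except on an event of probability at most $\beta(q)$ times the number of blocks (Berbee, 1979).
- **(F2)** Let $f_t$ be i.i.d. right-continuous random functions on an interval, with supremum norm and total variation at most $V_t$. For $r\ge1$, $E\sup|\sum_t(f_t-Ef_t)|^r\le C_rE(\sum_tV_t^2)^{r/2}$. The same holds for products $f_t(\theta)f'_t(\theta')$, with envelope $V_tV'_t$. This follows from Theorem 2.14.1 of van der Vaart and Wellner (1996), because each $f_t$ is a difference of monotone functions and a pointwise ordered class is VC-subgraph.
- **(F3)** A sum $S$ of independent centered vectors $\zeta_i\in\mathbb R^k$ can be coupled with a centered Gaussian $N$ of the same covariance so that $P(|S-N|>3\delta)\le CB(1+|\log B|)$, where $B=k\delta^{-3}\sum_iE|\zeta_i|^3$. This is Yurinskii's coupling (Pollard, 2002, Chapter 10).
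- **(F4)** For covariance matrices $A,A'$ and a standard normal $N$, $E|A^{1/2}N-A'^{1/2}N|^2\le\sum_{i,j}|A_{ij}-A'_{ij}|$ (Powers and Størmer, 1970).
- **(F5)** The squared length of the projection of a standard normal vector on a polyhedral cone has law $\chi^2_V$ for a random integer $V\ge0$ (Shapiro, 1988). For the cone $\{f_1\ge\dots\ge f_k\ge0\}$, $V$ is a sum of independent Bernoulli$(1/(2i))$ variables, $i\le k$ (Kabluchko et al., 2017).

For $\theta\in\Theta_j$ put $u_t(\theta)=d_t(\theta)/s_j$. Let $G_n=n^{-1/2}\sum_t(u_t-Eu_t)$. Let $\Omega(\theta,\theta')$ be the long-run covariance of $u_t$, and let $\hat\Omega$ be its Newey–West estimate. Given the data, the multiplier process $G_n^*=n^{-1/2}\sum_te_t(u_t-\bar u)$ is Gaussian with covariance $\hat\Omega$.

For a function $f$ and a kernel $\Sigma$, write $f(H)=\int f\,dH$ and $\Sigma(H,H')=\iint\Sigma\,dH\,dH'$. With suprema over finitely supported $H\ge0$, define
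$$T(f,\Sigma)=\sup_H\frac{f(H)}{\Sigma(H,H)^{1/2}},\quad\text{so that}\quad T(f,\Sigma)^2=\sup_H\{2f(H)-\Sigma(H,H)\}.$$
By Carathéodory's theorem, any vector $(d_1(H),\dots,d_n(H),D(H))$ is reproduced by a finitely supported $H$. Hence $T_n=T(G_n,\hat\Omega)$ and $T_n^*=T(G_n^*,\hat\Omega)$.

Put $x_j=H(\Theta_j)$ and $\|f\|^2=\sum_j\sup_{\Theta_j}f^2$. Call $\Sigma$ *coercive* if $\Sigma(H,H)\ge c|x|^2$ for all $H\ge0$. Assumption 3 says that $\Omega$ is coercive. For $\theta\in\Theta_i$ and $\theta'\in\Theta_j$, write $\Delta=\big||i|-|j|\big|$.

Let $V_j$ be the supremum norm plus the total variation of $u_0$ on $\Theta_j$. It vanishes outside $A_j$, and $P(A_j)\le2^{1-|j|}$. Since $g$ is monotone, $V_j\le C\sup_{\Theta_j}|g|\,1_{A_j}/s_j$. Assumption 2 and Hölder's inequality give
$$EV_j^4\le C2^{|j|},\quad EV_j^3\le C2^{|j|/2},\quad EV_j^2\le C,\quad \|V_j\|_{4/3}\le C2^{-|j|/4}.\tag{3}$$
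The measure $\nu_j(B)=E[V_j\,|du_0|(B)]$ on the interior of $\Theta_j$ has mass at most $C$. For any $K$ we can thus split $\Theta_j$ into at most $K$ *cells* $[\theta',\theta'')$ whose interiors have measure at most $C/K$. The variation $V_B$ of $u_0$ on a cell $B$ satisfies
$$EV_B^2\le C/K,\qquad\sum_{B\subset\Theta_j}EV_B^4\le C2^{|j|}.\tag{4}$$
A *grid* has one point from each cell that meets $I$, chosen in $I$. *Rounding* replaces $\theta$ by the grid point of its cell. Rounding the arguments of $f$ and $\Sigma$ turns $T(f,\Sigma)$ into its restriction to the grid.

### 6.2 Some lemmas

**Lemma 1.** *If $\Sigma$ is coercive, then $T(f,\Sigma)\le C\|f\|$. If also $|\Sigma(H,H)-\Sigma'(H,H)|\le\delta|x|^2$ for all $H$, with $\delta$ small enough, then*
$$|T(f,\Sigma)-T(f',\Sigma')|\le C(\|f-f'\|+\delta\|f\|).$$

**Proof.** We have $|f(H)|\le\|f\||x|$. The two denominators are at least $c|x|$, and their ratio is $1+O(\delta)$. ∎

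A bound $|\Sigma-\Sigma'|\le\eta$ gives $\delta=2J\eta$. A bound $|\Sigma-\Sigma'|\le\eta2^{-c\Delta}$ gives $\delta=C\eta$.

**Lemma 2.** *Suppose Assumptions 1 to 3 and (2) hold, and $I\subseteq I_n$. Take the grid with $K=\lceil b^{1/20}\rceil$. Let $G$ be centered Gaussian with covariance $\Omega$, and let $T^0$ be $T(G,\Omega)$ restricted to the grid. On a suitable probability space, uniformly over distributions:*

*(i) $\hat\sigma(H)/\sigma(H)\to1$ in probability, uniformly in nonzero $H$.*

*(ii) $G_n$ is uniformly within $o_p(1)$ of the rounded $G$, and $T_n=T^0+o_p(1)$.*

*(iii) $T_n^*=T^{0*}+o_p(1)$, where $T^{0*}$ is a copy of $T^0$ independent of the data.*

**Proof.** Write $\lesssim$ for a bound that holds up to a fixed power of $\log n$, in probability for random quantities. By (2), anything $\lesssim b^{-c}$ tends to zero. Let $q$ be a large multiple of $\log n$.

*Step 1: oscillation.* Split the times into residue classes modulo $q$. By (F1), with probability tending to one every class agrees with an i.i.d. sequence. Apply (F2) with $r=4$ to each class and cell. By (4), for one class the expected fourth powers of the oscillations sum over the cells to at most
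$$C\sum_B\{(EV_B^2)^2+EV_B^4/n\}\le C(J/K+1/m).$$
Adding the classes costs a factor $q$. Thus rounding changes $G_n$ by $\lesssim K^{-1/4}$. The same argument with (3) gives $\sup|G_n|\lesssim1$.

*Step 2: covariances.* Let $f,f'$ be functions of $Z_0$ with $L^4$ norms at most $Cn$. Use the Cauchy–Schwarz inequality for $|l|\le q$. For larger lags use the mixing bound $|\mathrm{Cov}|\le C\beta(|l|)^{1/2}\|f\|_4\|f'\|_4$. This gives
$$\sum_l(1+|l|)\,|\mathrm{Cov}(f(Z_0),f'(Z_l))|\lesssim\|f\|_2\|f'\|_2+1/n.\tag{5}$$
Hence $|\Omega|\lesssim1$, and rounding changes $\Omega$ by $\lesssim K^{-1/2}$.

Consider first $\hat\Omega$ computed with the true mean. Its bias is $\lesssim1/b$ by (5). For each lag $|l|<b$ and each pair of scales, use residue classes modulo $b+q$ and the product form of (F2). The envelope has $L^2$ norm at most $C2^{J/2}$. After the coupling (F1), the sample autocovariance therefore deviates uniformly from its mean by an expected amount $\lesssim\sqrt{b/m}$. Summing over lags gives $b^{3/2}m^{-1/2}\le1/b$.

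Estimating the mean subtracts a constant sequence of size $\lesssim n^{-1/2}$, whose Newey–West seminorm is $\lesssim\sqrt{b/n}$. So
$$\sup|\hat\Omega-\Omega|\lesssim1/b.\tag{6}$$
Together with coercivity, this proves (i).

*Step 3: coupling.* The grid has $k\le2JK$ points. Divide time into blocks of length $b$ separated by gaps of length $q$. By (5), the gaps and the incomplete last block contribute variance $\lesssim1/b$ to each coordinate of $G_n$. Make the complete blocks independent by (F1). Their contribution to $G_n$ has covariances within $\lesssim1/b$ of $\Omega$, and by (3),
$$\sum_iE|\zeta_i|^3\le C(n/b)n^{-3/2}b^3k^{3/2}2^{J/2}\le Ck^{3/2}b^{-1/2}.$$
In (F3) with $\delta=1/K$ we get $B\lesssim K^{11/2}b^{-1/2}\to0$. By (F4), correcting the covariance to $\Omega$ costs a mean squared error $\lesssim K^2/b$. All errors so far are $\lesssim b^{-c}$, so Lemma 1 proves (ii).

*Step 4: bootstrap.* The process $G_n^*$ is piecewise affine with $O(n)$ pieces. By Step 2, its increments within a cell have conditional variance $\lesssim K^{-1/2}$. A Gaussian union bound shows that rounding changes it by $\lesssim K^{-1/4}$. On the grid, write $G_n^*=\hat\Omega^{1/2}N$ with $N$ independent of the data. Compare it with $\Omega^{1/2}N$ by (F4) and (6). Lemma 1 proves (iii).

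For independent data and $b=1$, the estimator has no truncation bias. The proof then applies with $\lfloor m^{1/5}\rfloor$ in place of $b$ in $K$, in the blocks and in the error bounds. ∎

Call a centered Gaussian process $G$ on at most $2J$ scales *regular* if it has three properties:

- Its covariance is coercive.
- Its covariance is bounded in absolute value by $C2^{-\Delta/8}$.
- For $\theta<\theta'$ in one scale, $\mathrm{Var}(G(\theta)-G(\theta'))\le C\nu_j((\theta,\theta'])$, for some measures $\nu_j$ of bounded mass.

We take a separable version, and write $T$ for the functional of the process and its covariance.

**Lemma 3.** *Let $G$ be regular.*

*(a) The variables $\xi_j=\sup_{\Theta_j}|G|$ are uniformly sub-Gaussian. On any grid meeting every scale, $ET^2$ is of the order of the number of scales, and $\mathrm{Var}\,T\le1$.*

*(b) Rounding to cells whose interiors have $\nu_j$-measure at most $C/K$ changes $T$ by $O_p(K^{-1/4}\sqrt J)$.*

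*(c) On a grid, deleting the scales $|j|\le J_0$ lowers $T^2$ by $O_p(J_0)$.*

**Proof.** Denote the covariance by $\Sigma$.

(a) Compare $G$ with Brownian motion in the clock $\nu_j$, using the Sudakov–Fernique inequality, and apply Gaussian concentration. This bounds $\xi_j$, and Lemma 1 gives the upper bound on $ET^2$. For the lower bound, pick one grid point $\theta_j$ per scale and give it mass $G(\theta_j)_+$. Since $\Sigma(H,H)\le C|x|^2$, we get $T^2\ge c\sum_jG(\theta_j)_+^2$, and each term has mean at least $c$. Finally, write $G(\theta)=\langle a_\theta,N\rangle$ with $N$ standard normal. Then $T$ is the length of the projection of $N$ on the cone generated by the $a_\theta$. It is 1-Lipschitz in $N$, so its variance is at most one.

(b) By the same comparison, the oscillation on a cell whose interior has measure $z$ has fourth moment at most $Cz^2$. These bounds sum to at most $C/K$ on each scale. Thus rounding changes $G$ by $O_p(K^{-1/4}\sqrt J)$ in $\|\cdot\|$. It changes $\Sigma$ by at most $C\min(K^{-1/2},2^{-\Delta/8})\le CK^{-1/4}2^{-\Delta/16}$. Apply Lemma 1.

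(c) We use exponential weights, as in Combes and Thomas (1973). Let $H$ maximize $2G(H)-\Sigma(H,H)$. Fix $k$ and a small $\eta>0$, and let $\omega$ equal $\omega_j=e^{-\eta||j|-k|}$ on $\Theta_j$. The measure $(1+\tau\omega^2)H$ is feasible for small $\tau$ of either sign. Differentiating at $\tau=0$ gives
$$G(\omega^2H)=\Sigma(H,\omega^2H)=\Sigma(\omega H,\omega H)+\tfrac12\iint(\omega(\theta)-\omega(\theta'))^2\,\Sigma\,dH\,dH.$$
Since $(\omega_i-\omega_j)^2\le\omega_i\omega_j\eta^2\Delta^2e^{\eta\Delta}$, the last term is at most $C\eta^2\sum_j\omega_j^2x_j^2$ in absolute value. For small $\eta$, coercivity gives $c\sum_j\omega_j^2x_j^2\le\sum_j\omega_j^2x_j\xi_j$. By the Cauchy–Schwarz inequality,
$$x_k^2+x_{-k}^2\le C\sum_j\omega_j^2\xi_j^2.$$
Hence $Ex_j^2\le C$ for all $j$. Deleting the part of $H$ on $|j|\le J_0$ lowers the objective by at most
$$2\sum_{|j|\le J_0}\xi_jx_j+C\sum_{|i|\le J_0<|j|}2^{-\Delta/8}x_ix_j,$$
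which has expectation at most $CJ_0$. ∎

**Lemma 4.** *For a Brownian motion $B$, let $Q(S)=\sup_H\{2\int B\,dH-\iint\min(z,z')\,dH\,dH\}$, over $H\ge0$ on $S$. As $r\to\infty$,*
$$\frac{Q([1,r])-\frac12\log r}{\sqrt{\frac32\log r}}\Rightarrow N(0,1).$$

**Proof.** First take $S=\{1,\dots,k\}$. With $f_i=H([i,k])$ and $N_i=B(i)-B(i-1)$, the objective is $\sum_i(2f_iN_i-f_i^2)$. By (F5), $Q(S)$ has law $\chi_V^2$, where $V$ is asymptotically normal with mean and variance $\frac12\log k+O(1)$. Given $V$, the variable $(\chi^2_V-V)/\sqrt{2V}$ is asymptotically standard normal. This gives the stated limit for $Q(\{1,\dots,k\})$, with $k$ in place of $r$.

The process $2^{-j/2}B(z)$, $z\in[2^j,2^{j+1})$, is regular. Let $R=\lceil(\log r)^3\rceil$. By Lemma 3(b), rounding to multiples of $1/R$ changes $Q([1,r])^{1/2}$ by $o_p(1)$. By scaling, the rounded variable has the law of $Q(\{R,\dots,\lfloor Rr\rfloor\})$. The kernel is nonnegative, so $Q$ is subadditive as well as monotone in $S$. Adding the points $1,\dots,R$ therefore changes it by at most $Q(\{1,\dots,R\})=O_p(\log R)$, which is negligible. ∎

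### 6.3 Proofs of the main results

**Proof of Theorem 1.** By Lemma 2 it suffices to study $T^0$.

(a) Hölder's inequality with exponents $4$ and $4/3$, the bounds (3) and Assumption 4 give
$$|\mathrm{Cov}(u_0(\theta),u_l(\theta'))|\le C\min(2^{-\Delta/4},e^{-c|l|}).\tag{7}$$
Hence $|\Omega|\le C2^{-\Delta/8}$. By Assumption 4, the long-run variance of any function of $Z_t$ is at most $C$ times its second moment. This bounds the increments of $G$ by $\nu_j$, so $G$ is regular. Lemma 3(a) proves the first claim. The second follows from $\max_j\xi_j=O_p(\sqrt{\log J})$.

(b) and (c). Put $J_0=\lceil J^{1/3}\rceil$. By Lemma 3(c) we may delete the scales $|j|\le J_0$, at a cost $o_p(\sqrt J)$ in $T^2$. We compare the remaining process with two independent Brownian motions. Let $\varepsilon=\varepsilon_{J_0}+2^{-J_0}$.

On $\Theta_j$ we have $u_t=\pm(u_{2t}-u_{1t})$, with the sign determined by the tail, where $u_{kt}(\theta)=g(\theta,Y_t)1\{X_{kt}\text{ is beyond }\theta\}/s_j$. Define
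$$v(\theta)=\sum_{k=1}^2E\big[g(X_{k0},Y_0)^2\,1\{X_{k0}\text{ is beyond }\theta\}\big].$$
This function is continuous and monotone in each tail, and $v\le Cs_j^2$ on $\Theta_j$. Let $\Omega^B(\theta,\theta')=\min(v(\theta),v(\theta'))/(s_is_j)$ within a tail, and let it be zero across tails. It is the covariance of $G^B(\theta)=B_\pm(v(\theta))/s_j$, for independent Brownian motions $B_+$ and $B_-$. Since $w_j$ is a power of $|j|$, we have $\Omega^B\le C2^{-\Delta/8}$.

Let $J_0<|i|\le|j|$. For $(k,t)\ne(k',t')$, Hölder's inequality and part 2 of Assumption 5 give
$$|Eu_{kt}(\theta)u_{k't'}(\theta')|\le C2^{(|i|+|j|)/4}(\varepsilon2^{-|i|})^{1/2}=C\varepsilon^{1/2}2^{\Delta/4}.$$
By part 1, the terms with $(k,t)=(k',t')$ sum to $\Omega^B+O(\varepsilon^{1/2})$. Products of means are $O(2^{-J_0})$. Summing over lags with the help of (7),
$$|\Omega-\Omega^B|\le C\min(\varepsilon^{1/4}2^{\Delta/4},2^{-\Delta/8})\le C\delta2^{-\Delta/16},\qquad\delta=\varepsilon^{1/24}.\tag{8}$$
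The derivation of (8) did not use Assumption 3.

Since $\Omega(\theta,\theta)\ge c$, (8) gives $v\ge cs_j^2$ on the remaining scales. The entries of $\Omega^B$ are nonnegative, and at least $c$ within a scale. So $\Omega^B$ is coercive, and $G^B$ is regular with clock $|dv|/s_j^2$. Add this clock to $\nu_j$ and take a grid with at most $K_1=\lceil\delta^{-1/4}\rceil$ cells per scale. By (F4) and (8), we can couple $G$ and $G^B$ on this grid with total mean squared error at most $CJK_1^2\delta\le CJ\delta^{1/2}$. Lemmas 1 and 3(b) then give, on the remaining scales,
$$T^0=T(G^B,\Omega^B)+O_p(\delta^{1/16}\sqrt J)+o_p(1).$$
The error is $o_p(\sqrt J)$ in case (b) and $o_p(1)$ in case (c).

Finally, by Brownian scaling, $T(G^B,\Omega^B)^2$ is a sum of two independent variables with the laws of $Q([1,r_\pm])$. Here $r_\pm$ is the ratio of the extreme values of $v$ in a tail. Since $v\asymp s_j^2$,
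$$\log r_\pm=(J-J_0)\log2+O(\log J)=\ell+o(\sqrt\ell).$$
Lemma 4 completes the proof. ∎

**Proof of Proposition 1.** We first check Assumptions 1, 2, 4 and 5, and that $v\ge cs_j^2$ for large $|j|$.

(a) Take $w_j=1$. The scale $\Theta_j$ lies within $C2^{-|j|}$ of an endpoint of $[0,1]$. Both left-hand sides in Assumption 5 are therefore $O(4^{-|j|})$. Given the forecasts, $Y_0\in[1/3,2/3]$ has probability at least $c$, so $v\ge c2^{-|j|}$. Assumptions 1, 2 and 4 are immediate.

(b) Assumptions 1 and 4 follow from Mokkadem (1988) and Kolmogorov and Rozanov (1960). For large $|j|$ and $\theta\in\Theta_j$, we have $|\theta|\asymp\sqrt{|j|}$. The length of $\Theta_j$, and the conditional $L^4$ norm of the overshoot of $X_{k0}$ beyond $\theta$, are $O(1/|\theta|)$. In each tail the two marginal tail probabilities are equal, or the smaller is $O(e^{-c|\theta|})$ times the larger. Given $X_{k0}$, the outcome is normal with affine mean and constant positive variance.

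For expectiles, take $w_j=\sqrt{|j|}$ if a forecast with the larger (or equal) tail probability has slope different from one, and $w_j=1$ otherwise. For quantiles take $w_j=1$. The facts above give Assumption 2 and $v\ge cs_j^2$.

For expectiles, $g$ is Lipschitz, so part 1 of Assumption 5 holds with a coefficient $O(1/|j|)$. For quantiles, the coefficient is bounded by a multiple of the conditional probability that $Y_0$ lies between $\theta$ and $X_{k0}$. This is $O(1/|\theta|)$, and it is $O(e^{-c\theta^2})$ if the slope differs from one. Correlations between distinct $X_{kt}$ are bounded away from $\pm1$. Normal tail bounds for sums and differences of the standardized variables give part 2 with a geometric rate.

It remains to check Assumption 3. In both cases the long-run variance of a function $f(Z_t)$ is at least $c\,\mathrm{Var}f(Z_0)$. In case (b), write $Z_t=Z'_t+c'N_t$ with $N_t$ independent Gaussian white noise, and condition on $Z'$. The long-run variance is at least $E\,\mathrm{Var}(f(Z_0)\mid Z'_0)\ge(1-\varrho^2)\mathrm{Var}f(Z_0)$, where $\varrho<1$ is the largest canonical correlation of $Z_0$ and $Z_0'$.

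Fix $J_0$ so large that (8) makes $\Omega$ coercive on $|j|>J_0$. Split $x$ into $x_{\rm in}$, for $|j|\le J_0$, and $x_{\rm out}$. The triangle inequality gives
$$\Omega(H,H)^{1/2}\ge c|x_{\rm out}|-C|x_{\rm in}|.$$
With positive probability, $X_{10}$ is below the inner scales, $X_{20}$ is a fixed distance above them, and $Y_0>X_{20}$. On this event $u_0(H)\ge c|x_{\rm in}|$. With the forecasts interchanged, $u_0(H)\le-c|x_{\rm in}|$. Thus $\Omega(H,H)^{1/2}\ge c|x_{\rm in}|$ as well. The two inequalities give coercivity. ∎

**Proof of Theorem 2.** Let $d(H)=(d_t(H))_{t\le n}$, and let $R$ be the supremum of $(\sum_td_t(H))_+^2/|d(H)|^2$. Then $M_n^2=R/(1-R/n)$. Choose $J$ with $\log m\asymp(\log n)^{1/3}$. Define $R_{\rm in}$ and $R_{\rm out}$ by restricting $H$ to $I_n$ and to its complement. By Theorem 1(c) and Proposition 1, $R_{\rm in}$ has the asserted limit. Since $R\ge R_{\rm in}$, it suffices to show $R\le R_{\rm in}+O_p(\log m)$.

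Choose $J_1$ with $n2^{-J_1}\asymp m^2$. The scales $|j|>J_1$ form two end intervals of $[0,1]$, each of length at most $z=Cm^2/n$. Except with probability $O(m^4/n)$, no observation has two coordinates within $2z$ of $\{0,1\}$. Then each $d_t$ is nonzero on at most one end interval. There it equals $\pm g(\theta,Y_t)1\{X\text{ is beyond }\theta\}$ for a single forecast $X$. It has constant sign, and $|g(\theta,Y_t)|\ge cy_t$, where $y_t=\min(Y_t,1-Y_t)$.

*Interaction.* Write $H=H_{\rm in}+H_{\rm out}$. By the constant signs, the part of $H_{\rm in}$ on $|j|>J_1$ contributes nonnegatively to $\langle d(H_{\rm in}),d(H_{\rm out})\rangle$. By Assumption 3 and Lemma 2(i), the rest has total mass at most
$$C2^{J_1/2}\sigma(H_{\rm in})\le C|d(H_{\rm in})|/m.$$
Only $O_p(m)$ coordinates of $d(H_{\rm out})$ can be nonzero, and $|g|\le1$. So the inner product is at least $-O_p(m^{-1/2})|d(H_{\rm in})||d(H_{\rm out})|$, uniformly in $H$. It follows that
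$$R\le(1+O_p(m^{-1/2}))(R_{\rm in}+R_{\rm out}).$$

*The outer part.* The two ends involve disjoint observations, so consider the upper one. Discard thresholds at or above the largest forecast, where all $d_t$ vanish. Let $N_j$ count the forecasts above $\Theta_j$. The outermost $\max(1,N_j)$ observations are beyond every remaining threshold in $\Theta_j$.

Given the forecasts, the $y_t$ are independent with bounded densities. Hence the average of $y_t^2$ over the outermost $k$ observations is bounded away from zero in probability, uniformly in $k$. By Chebyshev's inequality and a geometric sum, the same holds for $\max(1,N_j)/(n2^{-j})$, uniformly in $j$. Using the constant signs again,
$$|d(H)|^2\ge\lambda_n\sum_{j>J}n2^{-j}H(\Theta_j)^2,\qquad1/\lambda_n=O_p(1).$$
Since $D\equiv0$, (F2) gives $E\sup_{\Theta_j}(\sum_td_t)^2\le Cn2^{-j}$. With probability tending to one, the forecasts reach only $O(\log m)$ scales above $J$. The Cauchy–Schwarz inequality now gives $R_{\rm out}=O_p(\log m)$. ∎

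**Proof of Theorem 3.** As in Lemma 3(a), $T^0$ is the length of the projection of a standard normal vector on a polyhedral cone. By (F5) its law is a mixture of $\chi_k$ laws. The densities of $\chi_k$, $k\ge1$, are bounded by an absolute constant. So $T^0$ has a bounded density on $(0,\infty)$, whatever the size of the grid.

By Lemma 2, the distribution function of $T_n$ and the conditional one of $T_n^*$ are thus within $o_p(1)$ of that of $T^0$, uniformly on $[z,\infty)$ for each $z>0$. Also $T^0$ dominates a standard normal variable, so its quantiles of order near $1-\gamma$ are bounded away from zero. For each small $\eta$, with probability tending to one, $\hat c$ lies between the quantiles of $T^0$ of orders $1-\gamma-\eta$ and $1-\gamma+\eta$. Hence $P(T_n\le\hat c)\to1-\gamma$, which is the coverage statement. Under (1) we have $M_n\le T_n$, with equality if $D\equiv0$. ∎

**Proof of Theorem 4.** (a) Lemmas 2 and 3(a) give $\hat c\le C'\sqrt\ell$ with probability tending to one. Choose a nonrandom $H$ with $\sqrt nD(H)/\sigma(H)\ge r_n/2$. By Lemma 2(i), $DM(H)\ge r_n/3-|G_n(H')|/\hat\Omega(H',H')^{1/2}$ with probability tending to one, where $H'$ is $H$ multiplied by $s_j$ on $\Theta_j$. The last term is $O_p(1)$ by (7) and coercivity. Take $C>3C'$. Proposition 1 gives uniformity over $\mathcal P$.

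(b) Let $X_1,X_2,Y$ be independent, with $X_1$ and $Y$ uniform. Choose $j_0$ so that $Eg(\theta,Y)\le-c$ for $\theta\ge1-2^{-j_0}$. For $j_0\le j<J$, let $\psi_j$ equal $1$ on the left half of $B_j=[1-2^{-j},1-2^{-j-1})$, $-1$ on the right half, and zero elsewhere. Give $X_2$ the density
$$1+\sum_j\mu_ja_j\psi_j,\qquad a_j=(2^j/n)^{1/2}.\tag{9}$$
This model belongs to $\mathcal P$ when every $|\mu_j|a_j\le1/2$. On $B_j$, $D$ has the sign of $\mu_j$, and it vanishes off these intervals. So (1) holds if all $\mu_j\le0$.

If $\mu_j\ge0$, then $\sqrt nD(\theta_j)\ge c\mu_j2^{-j/2}$ at the midpoint $\theta_j$ of $B_j$. Also $|Ed_0(\theta_i)d_0(\theta_j)|\le C2^{-\max(i,j)}$. Giving $\theta_j$ the mass $2^{j/2}(\mu_j)_+$ therefore shows
$$r_n^2\ge c\sum_j(\mu_j)_+^2.\tag{10}$$

Put $k=\lceil\log J\rceil$ and $z=k^{-2}$. Let $z_0,\dots,z_k$ be the Chebyshev extreme points of $[-1,0]$, and let $\lambda_i$ be their Lagrange basis polynomials evaluated at $z$. Then $f(z)=\sum_i\lambda_if(z_i)$ for polynomials of degree at most $k$. The $\lambda_i$ alternate in sign, so
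$$\sum_i|\lambda_i|=\cosh(k\,\mathrm{arccosh}(1+2z))\le\cosh2<4.$$
Normalize $\sum_i\lambda_i^+\delta_{z_i}$ and $\delta_z+\sum_i\lambda_i^-\delta_{z_i}$, which have equal mass, to probability measures $\pi_0$ and $\pi_1$. Their first $k$ moments agree, $\pi_0$ lives on $[-1,0]$, and $\pi_1(\{z\})\ge1/4$.

Draw the $\mu_j$ independently from $\pi_0$, or from $\pi_1$. Under the first prior (1) holds. Under the second, (10) gives $r_n^2\ge cJ/k^4$ with probability tending to one.

Condition on which $B_j$, if any, contains each $X_{2t}$. The law of these memberships does not depend on $\mu$. Except with probability $O(1/m)$, every $B_j$ contains $N_j\le n2^{-j}$ observations. The signs $\psi_j(X_{2t})$ are conditionally sufficient, and are independent with means $\mu_ja_j$. Expand their likelihood ratio against fair signs in products of the signs, which are orthonormal. On $B_j$, the squared $L^2$ distance between the two mixed likelihood ratios is at most
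$$4\sum_{i>k}\binom{N_j}{i}a_j^{2i}\le4\sum_{i>k}\frac1{i!}.$$
The two mixed laws of the sample are thus at total variation distance $O(J/\sqrt{k!}+1/m)$, which tends to zero. The average rejection probability under the second prior is at most $\gamma+o(1)$, and (b) follows.

(c) In (9), keep a single $j$ with $2^{-j}\asymp n^{-1/2}/\log n$, and put $\mu_ja_j=1/2$. Since $m\le n^{1/3}$, we have $j<J$ for large $n$. By (10), $r_n\ge cn^{1/4}/\sqrt{\log n}$. This sample can be coupled with one from the uniform law on the cube so that the expected number of differing observations is $O(\sqrt n/\log n)$. The same bound holds for a stationary bootstrap resample, since each resampled index is marginally uniform. As $|d_t(\theta)|\le1$, both statistics change by $O_p(1/\log n)$. ∎

**Proof of Theorem 5.** Put $h=n^{-1/2}$. With probability at least $1-\eta/2$, all estimated coefficients are within $Ch$ of their true values, and the coefficient of $W_2$ is at least $ch$ in absolute value. Condition on such an estimation sample.

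Let $S(\theta)=\sum_td_t(\theta)$ and take $dH=4(1+\kappa\,\mathrm{sign}\,S(\theta))\,d\theta$. Since $\int L_\theta\,d\theta=(x-y)^2/4$, this loss satisfies the stated bounds. Moreover,
$$\sum_td_t(H)=4\int S\,d\theta+4\kappa\int|S|\,d\theta.$$
The first term is the total difference in squared error. Its mean and variance are $O(nh^2)=O(1)$.

Let $\Lambda_t=\int|d_t|\,d\theta$. Then $\Lambda_t\le|X_{1t}-X_{2t}|(|Y_t-X_{1t}|+|Y_t-X_{2t}|)$, so $E\Lambda_t^2\le Ch^2$. The Efron–Stein inequality gives $\mathrm{Var}\int|S|\,d\theta\le2nE\Lambda_t^2\le C$.

Fix $\theta\in[0,1]$. Suppose $X_{1t}\in(\theta-h,\theta]$, and $W_{2t}$ has the sign of its estimated coefficient and exceeds a large constant in absolute value. Then $X_{2t}>\theta$. So $\theta$ separates the two forecasts with probability at least $ch$. Let $N(\theta)$ count the times at which it does. Given the predictors, $S(\theta)$ is normal with variance $N(\theta)/4$. Hence $E|S(\theta)|\ge cE\sqrt{N(\theta)}\ge cn^{1/4}$, and
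$$\sum_td_t(H)\ge c\kappa n^{1/4}-O_p(1).$$
Finally, $n\hat\sigma^2(H)\le b\sum_td_t(H)^2\le64b\sum_t\Lambda_t^2$. By Markov's inequality this is at most $Cb$ with probability at least $1-\eta/4$. Dividing proves the theorem. ∎
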